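\documentclass{scrartcl}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{cite,hyperref}
\usepackage[margin=1.25in]{geometry}

\newcommand{\surde}{\textsc{Surde}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Vs}{V_{\mathrm{sup}}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Minimax Price of Adaptive Derivative Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive differentiator runs $K$ filters in parallel and tries to match
the best of them. For their estimator \surde{}, Murin and Ercan bound the
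excess risk by a signal-dependent multiple of $\Vb\sqrt{\log K}$, where $\Vb$
is the largest noise variance involved, and describe this rate as minimax.
We show that the price of adaptation is bounded in $K$, and we determine it
to second order. Let $V_0\le\Vb$ be the variance of the best linear unbiased
estimate. For any $K$ linear filters in Gaussian noise, we construct a convex
combination whose excess mean squared error (MSE) is, for every signal, at
most $V_0\,[1-(2-o(1))K^{-2}\log K]$. For every bank of least-squares filters
whose degree equals the derivative order, no estimator improves either
constant. We also obtain the optimal high-probability remainder and remove
$K$ from the oracle inequality for hard-combining \surde{} itself. As a
by-product, the least Fisher information of a mixture of $K$ unit-variance
Gaussians is $(2+o(1))K^{-2}\log K$.
\end{abstract}

\section{Introduction}
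\label{sec:intro}

Controllers and tracking devices often need a velocity when they can only
measure a noisy position. A causal finite impulse response (FIR) filter
supplies one, but its best length depends on how quickly the signal is
changing, which is unknown. A common remedy is to run a bank of $K$ filters
and let the data choose among their outputs, or blend them. An \emph{oracle
inequality} bounds what this costs relative to the risk $R^*$ of the best
filter in the bank.

Murin and Ercan~\cite{murin} select the length $\hat N$ that minimizes
Stein's unbiased risk estimate (SURE). Their main result,
\cite[Thm.~2]{murin}, is
\begin{equation}
  \E[R(\hat N)]\le R^*+C\,\Vb\sqrt{\log K},
  \label{eq:source}
\end{equation}
together with a version that holds with probability $1-\delta$ and has
remainder of order $\Vb\log(2K/\delta)$. The constants depend on the signal.
They state the same rate for an exponentially weighted blend, and argue that
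$\sqrt{\log K}$ cannot be avoided. In this paper we ask for the smallest
remainder that any method can guarantee.

\subsection{Related Work}

\subsubsection{Aggregation of Linear Estimators}

For a mean vector in white Gaussian noise, exponential
weights~\cite{leung,dalalyan} and $Q$-aggregation~\cite{bellec} compete with
$K$ affine estimators at an additive cost of order $\sigma^2\log K$. This
order is optimal in high dimension~\cite{bellec}, and Peng~\cite{peng}
recently obtained the rates for convex and linear aggregation. Remainders
bounded in $K$ are known when the dimension is bounded~\cite{rigollet} or the
smoothers are ordered~\cite{bellecyang}. These results identify the remainder
up to a constant factor. A derivative at one instant is a scalar, so the
high-dimensional lower bounds do not apply to it.

\subsubsection{Adaptive Estimation of a Linear Functional}

Lepski's method~\cite{lepski} and its model-selection
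variants~\cite{laurent} give pointwise bounds with a leading constant above
one and with an envelope of the biases in place of the actual bias. They are
well suited to smoothness classes, and answer a different question
from~\eqref{eq:source}. Armstrong, Kline and Sun~\cite{armstrong} combine an
unbiased estimate with a possibly biased one, using a ratio of risks as their
criterion.

\subsubsection{Restricted Normal Means}

For a unit-variance normal mean confined to an interval of length $\ell$,
Bickel~\cite{bickel} and Levit~\cite{levit} showed that the minimax risk is
$1-(2\pi/\ell)^2(1+o(1))$. We borrow the tangent correction and the
squared-cosine prior from that work. For a prior with $K$ atoms, Barletta and
Dytso~\cite{barletta} used the Fej\'er kernel to prove that the Fisher
information of the observation is at least $\log K/(\pi^2K^2)$. This is the
closest precedent for our second-order term. The number of atoms needed to
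approximate a Gaussian mixture is determined up to constants in~\cite{ma}.

\subsection{Main Contributions}

\paragraph{An optimal oracle inequality}
We give an explicit soft-combining rule whose remainder is smaller than the
variance $V_0\le\Vb$ of the best linear unbiased estimate, for every bank and
every signal (Theorem~\ref{thm:upper}). A converse for all estimators
(Theorem~\ref{thm:lower}) shows that, for each least-squares bank whose
degree equals the derivative order, the best possible remainder is
\[
  V_0\Bigl(1-\frac{2\log K+O(\log\log K)}{K^2}\Bigr).
\]
The same rule has the asymptotically smallest remainder at every fixed
confidence level.

\paragraph{Consequences for \surde{}}
For least-squares banks, both inequalities of \cite[Thm.~2]{murin} hold
without $K$, and with explicit dependence on the signal
(Theorem~\ref{thm:hard}). The soft-combining rule of~\cite{murin}, on the
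other hand, does lose order $\sqrt{\log K}$ on some signals
(Proposition~\ref{prop:soft}).

\paragraph{Fisher information of finite mixtures}
We raise the asymptotic constant $1/\pi^2$ of~\cite{barletta} to $2$, and
show that $2$ is exact (Corollary~\ref{cor:fisher}).

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:rule} builds the
combiner, and Section~\ref{sec:oracle} states the oracle inequalities and
their converse. Section~\ref{sec:concl} lists open questions. All longer
proofs are in the appendices.

\section{Problem Formulation and Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Vectors are bold and matrices are sans-serif. The variable $W$ is standard
normal, with density $\phi$ and distribution function $\Phi$. For
$\delta\in(0,1)$ we put $q_\delta=\Phi^{-1}(1-\delta/2)$, so that
$q_\delta^2\le2\log(1/\delta)$. The Fisher information of a variable $Y$ with
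density $f$ is $J(Y)=\int f'^2/f$. We use Brown's identity~\cite{brown}: if
$X$ takes finitely many values and is independent of $W$, then
\begin{equation}
  \E\bigl(X-\E[X\mid X+W]\bigr)^2=1-J(X+W).
  \label{eq:brown}
\end{equation}

\subsection{Signal Model}

At time $k$, the latest $L$ samples form the vector
$\mathbf y=\mathbf x+\mathbf w$. The signal $\mathbf x$ is deterministic. The
noise is centered, stationary and Gaussian, with known covariance
$\mathsf Q\succ0$ and per-sample variance $\sigma^2$. Following~\cite{murin},
$x^{(n)}_k$ is the $n$-th backward difference divided by $n!$, where $n\ge1$.
For a given $N_0\ge1$, the vector $\mathbf s$ is defined by
$\mathbf s^T\mathbf x=\sum_{l=0}^{N_0-1}x^{(n)}_{k-l}$. The target is
\[
  \theta=\mathbf s^T\mathbf x/N_0 .
\]
The analysis in~\cite{murin} treats these $N_0$ derivative samples as equal.
Let $\mathcal X_c$ be the subspace of signals for which they are equal, so
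that $\theta=x_k^{(n)}$ on $\mathcal X_c$. Our results hold for either signal
class, $\mathcal X=\mathcal X_c$ or $\mathcal X=\R^L$. The two coincide when
$N_0=1$.

\begin{definition}[Pilot]
The pilot $z=\mathbf u^T\mathbf y$ is the linear estimate of least variance
among those that are unbiased for $\theta$ on $\mathcal X$. Its variance is
$V_0=\mathbf u^T\mathsf Q\mathbf u>0$.
\end{definition}

The unbiased choices of $\mathbf u$ form the affine space
$\mathbf s/N_0+\mathcal X^\perp$, so minimality gives
$\mathsf Q\mathbf u\in\mathcal X$. They involve only the latest $N_0+n$
samples, so $V_0$ does not depend on $L$.

\subsection{Derivative Filters}

A \emph{bank} consists of $K\ge2$ linear estimates
$e_j=\mathbf v_j^T\mathbf y$. Write $e_j-\theta=b_j+\zeta_j$, where $b_j$ is
the bias and $\zeta_j=\mathbf v_j^T\mathbf w$ has variance $V_j$. Set
\[
  R_j=b_j^2+V_j,\quad R^*=\min_jR_j,\quad
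  \Vb=\max\{V_1,\dots,V_K,\mathbf s^T\mathsf Q\mathbf s\},\quad
  \Vs=\E\max_{1\le j\le K}\zeta_j^2 .
\]
This $\Vb$ is the one in~\eqref{eq:source}, and $V_0\le\Vb/N_0^2$.

A \emph{least-squares (LS) bank} has a degree $p\ge n$ and window lengths
$N_1<\dots<N_K\le L$, with $N_1\ge\max(N_0+n,p+1)$. Its $j$-th filter fits a
polynomial of degree $p$ in centered time to the latest $N_j$ samples and
returns the coefficient of order $n$. The experiments in~\cite{murin} use
such banks with $p=n$.

\begin{definition}[Regular bank]
A bank is $B$-regular if there are lengths $N_0+n\le N_1<\dots<N_K\le L$ such
that $\mathbf v_j$ is supported on the latest $N_j$ samples, gives nonzero
weight to the oldest of them, and satisfies $V_j\le BV_0/j^2$.
\end{definition}

\begin{lemma}[LS banks]
\label{lem:ls}
There is a constant $c=c(n,p)$ such that every LS bank has
$V_j\le c\sigma^2/j^2$ and $\Vs\le2c\sigma^2$. If $p=n$, the bank is
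$B$-regular with $B=c\sigma^2/V_0$. If in addition the noise is white, then
$\Vs\le4V_1$.
\end{lemma}

\begin{proof}
This is shown in Appendix~\ref{app:ls}.
\end{proof}

\subsection{The Price of Adaptation}

The smallest signal-independent remainder available for a given bank is
\[
  \mathfrak P=\inf_{\check\theta}\ \sup_{\mathbf x\in\mathcal X}
  \bigl\{\E(\check\theta-\theta)^2-R^*\bigr\},
\]
where $\check\theta$ ranges over all measurable functions of $\mathbf y$.
This definition uses the MSE of the estimate that is actually output. The
left side of~\eqref{eq:source} instead evaluates the fixed-filter risks $R_j$
at a random index. For \surde{} we will bound both quantities.

\section{The Band-Limited Combiner}
\label{sec:rule}

In this section we choose units in which $V_0=1$. In general, one divides
$\mathbf y$ by $\sqrt{V_0}$ and multiplies the output by $\sqrt{V_0}$.

\subsection{Reduction to $K$ Points}

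Regress each filter output on the pilot:
\begin{equation}
  a_j=\mathbf v_j^T\mathsf Q\mathbf u,\qquad h_j=e_j-a_jz,\qquad
  A=\Bigl\{\frac{h_j}{1-a_j}:\ a_j\ne1\Bigr\}.
  \label{eq:nodes}
\end{equation}
The vector $\mathbf h=(h_j)$ is jointly Gaussian with $z$ and uncorrelated
with it, so the two are independent. Given $\mathbf h$, a filter can have
small risk only if $\theta$ is near $A$. We therefore need to beat the pilot
at the points of $A$, and can afford to lose a little elsewhere.

\subsection{A Band-Limited Change of Variable}

Fix $\omega\ge1$. In $L^2([-\omega/2,\omega/2],d\xi/\omega)$, consider the
unit vectors $\chi_t(\xi)=e^{\ii\xi t}$. Let $\Pi$ be the orthogonal
projection onto the span of $\{\chi_a:a\in A\}$, and put
\begin{equation}
  \Lambda(t)=\|\Pi\chi_t\|^2=\mathbf k(t)^T\mathsf S^{-1}\mathbf k(t).
  \label{eq:Lambda}
\end{equation}
Here $\mathbf k(t)$ has entries $\operatorname{sinc}(\omega(t-a)/2)$ and
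$\mathsf S$ has entries $\operatorname{sinc}(\omega(a-a')/2)$, for
$a,a'\in A$ and $\operatorname{sinc}x=\sin(x)/x$. The matrix $\mathsf S$ is
invertible because distinct exponentials are linearly independent. If $A$ is
empty, $\Lambda=0$. Define also
\begin{equation}
  \tau(t)=\int_{-\infty}^t\Lambda-\frac{\pi|A|}{\omega},\qquad
  D(t)=\sum_{r\ge1}\frac{(-1/2)^r}{r!}\,\Lambda^{(2r-1)}(t),\qquad
  U=\frac{e^{\omega^2/2}}{\omega}.
  \label{eq:tauD}
\end{equation}

\begin{lemma}[Properties of the change of variable]
\label{lem:Lambda}
For every set $A$ of at most $K$ points and every $t\in\R$:
\begin{enumerate}
\item[(a)] $0\le\Lambda(t)\le1$ and
  $1-\Lambda(t)\le\omega^2\dist(t,A)^2/12$;
\item[(b)] $|\tau(t)|\le\pi K/\omega$ and $|D(t)|\le U$;
\item[(c)] $\E\bigl[W\,(\tau+D)(t+W)\bigr]=\Lambda(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The argument is in Appendix~\ref{app:Lambda}. The count behind (b), in which
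each point contributes $2\pi/\omega$ to $\int\Lambda$, is familiar from
sampling theory~\cite{landau}.
\end{proof}

Thus $\tau$ maps the line into an interval of length $2\pi K/\omega$ and has
unit slope on $A$, however the points are placed. On that interval the
tangent correction of~\cite{bickel} gains about $\omega^2/K^2$. Noise would
blur the slope, and by (c) the term $D$ undoes the blur exactly. The size of
$D$ is what limits $\omega^2$ to about $2\log K$.

\subsection{The Combining Rule}

For $0<\beta<\omega/K$, let
\begin{equation}
  G(t)=-\beta\tan(\beta t/2),\qquad
  g(t)=G(\tau(t))+G'(\tau(t))\,D(t).
  \label{eq:g}
\end{equation}
Let $\omega_K>1$ solve $\omega_K^8e^{\omega_K^2/2}=K$, and choose
\begin{equation}
  (\omega,\beta)=
  \begin{cases}
    \bigl(\omega_K,\ (\omega_K-\omega_K^{-1})/K\bigr)&\text{if }\omega_K^2\ge8,\\
    \bigl(1,\ 1/(20K)\bigr)&\text{otherwise.}
  \end{cases}
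  \label{eq:params}
\end{equation}
Algorithm~\ref{alg:blc} corrects the pilot by $g$ and clips the result to the
range of the bank. It is causal, and its output is a convex combination of at
most two filter outputs.

\begin{algorithm}[ht]
\caption{Band-limited combiner (in units with $V_0=1$)}
\label{alg:blc}
\begin{algorithmic}[1]
\Require Filters $\mathbf v_1,\dots,\mathbf v_K$, pilot $\mathbf u$, covariance $\mathsf Q$.
\Statex \textit{Before the first sample:}
\State Compute $a_1,\dots,a_K$ from \eqref{eq:nodes} and $(\omega,\beta)$ from \eqref{eq:params}.
\Statex \textit{At each sample:}
\State Compute $z$, the outputs $e_j$, and the set $A$ in \eqref{eq:nodes}.
\State $\tilde\theta\gets z+g(z)$, using \eqref{eq:Lambda}--\eqref{eq:g}.
\State \Return the point $\hat\theta$ of $[\min_je_j,\max_je_j]$ nearest to $\tilde\theta$.
\end{algorithmic}
\end{algorithm}

\section{Optimal Oracle Inequalities}
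\label{sec:oracle}

\subsection{An Oracle Inequality for the Combiner}

\begin{theorem}[Oracle inequality]
\label{thm:upper}
For every bank of $K\ge2$ linear filters and every $\mathbf x\in\mathcal X$,
the output of Algorithm~\ref{alg:blc} satisfies
\begin{equation}
  \E(\hat\theta-\theta)^2\le R^*+(1-\varepsilon_K)\,V_0,
  \label{eq:upper}
\end{equation}
where
\[
  \varepsilon_K=\frac{1}{K^2}\max\Bigl\{2\log K-8\log\log K-14,\ \frac1{800}\Bigr\}.
\]
Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
  (\hat\theta-\theta)^2\le
  \max\Bigl\{\min_j(e_j-\theta)^2,\ (q_\delta+\gamma_K)^2V_0\Bigr\}.
  \label{eq:upperprob}
\end{equation}
Here $\gamma_K\le1/4$ depends only on $K$, and
$\gamma_K=O(K^{-1}\log^{3/2}K)$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:upper} contains the proof.
\end{proof}

\subsection{A Matching Lower Bound}

The converse holds for each regular bank separately. It does not rely on a
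specially designed family of filters.

\begin{theorem}[Converse]
\label{thm:lower}
There is an absolute constant $C$ such that every $B$-regular bank of $K\ge3$
filters has
\begin{equation}
  \mathfrak P\ge V_0\Bigl(1-\frac{2\log K+4\log\log K+C+2\pi^2B}{K^2}\Bigr).
  \label{eq:lower}
\end{equation}
Furthermore, let $0\le q<q_\delta$, and let $K$ exceed a threshold depending
only on $B$, $q$ and $\delta$. Then for every estimator $\check\theta$ there
is a signal $\mathbf x\in\mathcal X$ with
\begin{equation}
  \Pr\Bigl(|\check\theta-\theta|>\min_j|e_j-\theta|+q\sqrt{V_0}\Bigr)>\delta .
  \label{eq:lowerprob}
\end{equation}
\end{theorem}

\begin{proof}
Both parts are proved in Appendix~\ref{app:lower}.
\end{proof}

By~\eqref{eq:lowerprob}, the quantile $q_\delta$ in~\eqref{eq:upperprob}
cannot be lowered. Combining the two theorems with Lemma~\ref{lem:ls} gives
the price of adaptation.

\begin{corollary}[Minimax price]
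\label{cor:price}
Fix $n$, $N_0$ and the noise process. Uniformly over all LS banks with $p=n$
and $K$ window lengths, as $K\to\infty$,
\[
  \mathfrak P=V_0\Bigl(1-\frac{2\log K+O(\log\log K)}{K^2}\Bigr).
\]
\end{corollary}

\begin{remark}[First and second order]
The upper bound $\mathfrak P\le V_0$ is elementary, since the pilot has MSE
$V_0$. A similar observation about the shortest window appears
in~\cite{murin}. The content of Corollary~\ref{cor:price} is how far below
$V_0$ one can go. The margin is small, so in practice one may set $g=0$. The
clipped pilot has MSE at most $\E\min_j(e_j-\theta)^2+V_0$,
by~\eqref{eq:clip} below, and the converse shows that no estimator has a much
better additive guarantee on a large regular bank.
\end{remark}

\subsection{Comparison with \surde{}}

The cost used in~\cite{murin} is
$\mathfrak c_j=N_0e_j^2+2\mathbf v_j^T\mathsf Q\mathbf s-2e_j\,\mathbf s^T\mathbf y$.
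Hard combining outputs $e_{\hat\jmath}$ for a minimizer $\hat\jmath$ of this
cost, so $R_{\hat\jmath}$ is the quantity $R(\hat N)$ in~\eqref{eq:source}.

\begin{theorem}[Hard combining]
\label{thm:hard}
Let $\Theta=2\sqrt{\Vs}+5\sqrt{\Vb}$. For every bank and every signal,
\[
  \E(e_{\hat\jmath}-\theta)^2\le\bigl(\sqrt{R^*}+4\sqrt{\Vb}\bigr)^2,
  \qquad
  \E[R_{\hat\jmath}]\le\bigl(\sqrt{R^*}+\Theta\bigr)^2,
\]
and, with probability at least $1-\delta$,
\[
  R_{\hat\jmath}\le\Bigl(\sqrt{R^*}+\Theta+4\sqrt{2\Vb\log(1/\delta)}\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
The short argument is in Appendix~\ref{app:hard}.
\end{proof}

For LS banks of any degree, Lemma~\ref{lem:ls} bounds $\Theta$ independently
of $K$. In white noise with $p=n$ it gives $\Theta\le9\sqrt{\Vb}$. The signal
enters only through $R^*$. If $\mathbf x\in\mathcal X_c$ and $N_0=N_1-n$, as
in~\cite{murin}, the shortest filter is unbiased. Then $R^*\le\Vb$, and the
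remainders are bounded independently of the signal as well.

Soft combining in~\cite{murin} uses weights proportional to
$N_je^{-\mathfrak c_j/T}$, with $T=\sqrt{\nu/(2\log K)}$ and $\nu>0$
independent of $K$. For this rule the growth in $K$ is real.

\begin{proposition}[Soft combining]
\label{prop:soft}
Take unit white noise, $n=p=1$, $N_0=3$ and $N_j=4j$. There is $c>0$ such
that, for all large $K$, soft-combining \surde{} has MSE at least
$R^*+c\sqrt{\log K}$ at some $\mathbf x\in\mathcal X_c$.
\end{proposition}

\begin{proof}
The signal is constructed in Appendix~\ref{app:soft}.
\end{proof}

On the same banks and the class $\mathcal X_c$, Algorithm~\ref{alg:blc} has
excess MSE below $V_0=1/5$ for every $K$. In particular, $\sqrt{\log K}$ is
not the minimax rate for this problem.

\subsection{Comparison with the Known Fisher Information Bound}

\begin{corollary}[Least Fisher information]
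\label{cor:fisher}
Let $J_K$ be the infimum of $J(X+W)$ over all $X$ that are independent of $W$
and take at most $K$ values. Then
\[
  J_K=\frac{2\log K+O(\log\log K)}{K^2}.
\]
\end{corollary}

\begin{proof}
Let $A$ be the support of $X$, so that $\Lambda=1$ on $A$. By
Lemma~\ref{lem:scalar} in Appendix~\ref{app:upper}, the estimate
$t\mapsto t+g(t)$ has risk at most $1-\varepsilon_K$ at every point of $A$.
Hence $J(X+W)\ge\varepsilon_K$ by~\eqref{eq:brown}. The upper bound is
Lemma~\ref{lem:prior} in Appendix~\ref{app:lower}.
\end{proof}

Asymptotically, this exceeds the finite-support bound of~\cite{barletta} by
the factor $2\pi^2$.

\section{Conclusion}
\label{sec:concl}

Competing with the best of $K$ derivative filters costs less than the
variance of one unbiased estimate. For LS banks with $p=n$, the best possible
saving is a fraction $(2+o(1))K^{-2}\log K$ of that variance, and a convex
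combination of two filter outputs attains it. These are worst-case
statements, and they do not rank the methods on typical trajectories. We
leave open the coefficient of $\log\log K$, which our bounds confine to
$[-8,4]$, and the price over smaller signal classes, such as those on which
the bias grows with the window length.

\begin{thebibliography}{99}
\small
\bibitem{murin} Y.~Murin and A.~O. Ercan, ``Adaptive derivative estimation via Stein's unbiased risk,'' arXiv:2606.09829, 2026.
\bibitem{leung} G.~Leung and A.~R. Barron, ``Information theory and mixing least-squares regressions,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{dalalyan} A.~S. Dalalyan and J.~Salmon, ``Sharp oracle inequalities for aggregation of affine estimators,'' \emph{Ann. Statist.}, vol.~40, 2012.
\bibitem{bellec} P.~C. Bellec, ``Optimal bounds for aggregation of affine estimators,'' \emph{Ann. Statist.}, vol.~46, 2018.
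\bibitem{peng} J.~Peng, ``Optimal rates for aggregation of affine estimators,'' arXiv:2609.07166, 2026.
\bibitem{rigollet} P.~Rigollet and A.~B. Tsybakov, ``Exponential screening and optimal rates of sparse estimation,'' \emph{Ann. Statist.}, vol.~39, 2011.
\bibitem{bellecyang} P.~C. Bellec and D.~Yang, ``The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers,'' in \emph{Proc. ICML}, 2020.
\bibitem{lepski} O.~V. Lepski and V.~G. Spokoiny, ``Optimal pointwise adaptive methods in nonparametric estimation,'' \emph{Ann. Statist.}, vol.~25, 1997.
\bibitem{laurent} B.~Laurent, C.~Lude\~na, and C.~Prieur, ``Adaptive estimation of linear functionals by model selection,'' \emph{Electron. J. Stat.}, vol.~2, 2008.
\bibitem{armstrong} T.~B. Armstrong, P.~Kline, and L.~Sun, ``Adapting to misspecification,'' \emph{Econometrica}, 2025.
\bibitem{bickel} P.~J. Bickel, ``Minimax estimation of the mean of a normal distribution when the parameter space is restricted,'' \emph{Ann. Statist.}, vol.~9, 1981.
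\bibitem{levit} B.~Ya. Levit, ``On asymptotic minimax estimates of the second order,'' \emph{Theory Probab. Appl.}, vol.~25, 1980.
\bibitem{barletta} L.~Barletta and A.~Dytso, ``Fisher information and support complexity of Gaussian mixtures,'' arXiv:2610.21726, 2026.
\bibitem{ma} Y.~Ma, Y.~Wu, and P.~Yang, ``On the best approximation by finite Gaussian mixtures,'' arXiv:2404.08913, 2024.
\bibitem{brown} L.~D. Brown, ``Admissible estimators, recurrent diffusions, and insoluble boundary value problems,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.
\bibitem{landau} H.~J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol.~117, 1967.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:upper}}
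\label{app:upper}

Throughout this appendix $V_0=1$.

\subsection{Proof of Lemma~\ref{lem:Lambda}}
\label{app:Lambda}

\textbf{(a)} Since $\|\chi_t\|=1$, we have $0\le\Lambda\le1$. For $a\in A$,
\[
  1-\Lambda(t)=\|\chi_t-\Pi\chi_t\|^2\le\|\chi_t-\chi_a\|^2
  \le(t-a)^2\int_{-\omega/2}^{\omega/2}\xi^2\,\frac{d\xi}{\omega}
  =\frac{\omega^2(t-a)^2}{12}.
\]

\textbf{(b)} Let $\psi_1,\dots,\psi_{|A|}$ be an orthonormal basis of the
range of $\Pi$. Then $\Lambda(t)=\sum_l|\langle\chi_t,\psi_l\rangle|^2$. By
Plancherel's theorem each summand has integral $2\pi/\omega$. Hence
$\int\Lambda=2\pi|A|/\omega$, which gives the bound on $\tau$.

Next, $\|\partial_t^r\chi_t\|\le(\omega/2)^r$. Leibniz's rule applied to
$\Lambda(t)=\langle\Pi\chi_t,\chi_t\rangle$ gives
$|\Lambda^{(r)}|\le\omega^r$. So the series for $D$ and $D'$ converge
uniformly, and $|D|\le\sum_{r\ge1}\omega^{2r-1}/(2^rr!)\le U$.

\textbf{(c)} The expansion in (b) shows that
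$\Lambda(t)=\int_{-\omega}^{\omega}\widehat\Lambda(\xi)e^{\ii\xi t}\,d\xi$,
where $\widehat\Lambda$ is bounded because it is a finite sum of
autocorrelations of $L^2$ functions. Therefore
\[
  (\tau+D)'(t)=\sum_{r\ge0}\frac{(-1/2)^r}{r!}\Lambda^{(2r)}(t)
  =\int_{-\omega}^{\omega}\widehat\Lambda(\xi)\,e^{\xi^2/2}e^{\ii\xi t}\,d\xi .
\]
As $\E e^{\ii\xi W}=e^{-\xi^2/2}$, we obtain
$\E(\tau+D)'(t+W)=\Lambda(t)$. The function $\tau+D$ and its derivative are
bounded, so Gaussian integration by parts gives (c). \qed

\subsection{Risk of the Corrected Pilot}

Put
\[
  \mu=\frac{\beta}{\cos(\pi K\beta/(2\omega))},\qquad \kappa=\mu U .
\]
We first check that the choice~\eqref{eq:params} satisfies
\begin{equation}
  \mu\omega\le\tfrac16,\qquad\kappa\le1,\qquad
  \beta^2-5\kappa\mu^2\ge\varepsilon_K .
  \label{eq:check}
\end{equation}
If $\omega_K^2\ge8$, the cosine equals
$\sin(\pi/(2\omega^2))\ge\omega^{-2}$, so $\mu\le\omega^3/K$. From
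$K=\omega^8e^{\omega^2/2}$ we get $\mu\omega\le\omega^{-4}$,
$\kappa\le\omega^{-6}$ and $\kappa\mu^2\le K^{-2}$. Also
$\beta^2\ge(\omega^2-2)/K^2$. Hence
$\beta^2-5\kappa\mu^2\ge(\omega_K^2-7)/K^2$.

If $\omega_K^2<8$, then $\mu=\beta/\cos(\pi/40)\le1.004\,\beta$ and
$\kappa=\mu\sqrt e\le0.09$. Hence
$\beta^2-5\kappa\mu^2\ge\beta^2/2=1/(800K^2)$.

In both cases $K^2(\beta^2-5\kappa\mu^2)\ge\max\{\omega_K^2-8,\,1/800\}$.
Since $\omega_K>1$, we have $\omega_K^2\le2\log K$, and so
\[
  \omega_K^2=2\log K-8\log\omega_K^2\ge2\log K-8\log\log K-6 .
\]
This proves~\eqref{eq:check}. It also shows that $\gamma_K:=3\mu/2$ is at
most $1/4$ and is $O(K^{-1}\log^{3/2}K)$.

\begin{lemma}[Scalar risk bound]
\label{lem:scalar}
For every fixed set $A$ of at most $K$ points, $|g|\le\gamma_K$, and for
every $\theta\in\R$,
\[
  \E\bigl(W+g(\theta+W)\bigr)^2\le1-\varepsilon_K+\mu^2\bigl(1-\Lambda(\theta)\bigr).
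\]
\end{lemma}

\begin{proof}
The function $G$ satisfies $2G'=-(\beta^2+G^2)$ and $G''=-GG'$. On
$[-\pi K/\omega,\pi K/\omega]$, which contains the range of $\tau$, it
follows that
\[
  \beta^2+G^2\le\mu^2,\qquad|G'|\le\mu^2/2,\qquad|G''|\le\mu^3/2 .
\]
In particular $|g|\le\mu+\mu^2U/2\le3\mu/2$.

Write $z=\theta+W$, $G_0=G(\tau(\theta))$ and $G_1=G'(\tau(\theta))$. Since
$|\tau(z)-\tau(\theta)|\le|W|$, Taylor's theorem gives
\[
  g(z)=G_0+G_1\bigl[\tau(z)+D(z)-\tau(\theta)\bigr]+\rho,\qquad
  |\rho|\le\frac{\mu^3}{2}\Bigl(\frac{W^2}{2}+U|W|\Bigr).
\]
Multiply by $2W$ and take expectations. Using Lemma~\ref{lem:Lambda}(c),
$\E|W|^3\le2$ and $U\ge1$, we find
\[
  2\,\E[Wg(z)]\le2G_1\Lambda(\theta)+\mu^3(1+U)
  \le2G_1\Lambda(\theta)+2\kappa\mu^2 .
\]
Directly from~\eqref{eq:g}, $|g(z)-G_0|\le\frac12\mu^2(|W|+U)$. The $L^2$
norm of the right side is at most $\mu^2U=\kappa\mu$. Thus
\[
  \E g(z)^2\le(|G_0|+\kappa\mu)^2\le G_0^2+3\kappa\mu^2 .
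\]
Finally, the differential equation for $G$ gives
\[
  2G_1\Lambda(\theta)+G_0^2
  =-\beta^2+(\beta^2+G_0^2)\bigl(1-\Lambda(\theta)\bigr)
  \le-\beta^2+\mu^2\bigl(1-\Lambda(\theta)\bigr).
\]
Expand $\E(W+g(z))^2$, insert the last three displays, and
apply~\eqref{eq:check}.
\end{proof}

\subsection{From the Scalar Bound to the Bank}

Let $W=z-\theta$, so that $\tilde\theta-\theta=W+g(z)$. For each $j$, the
clipped value $\hat\theta$ lies between $\tilde\theta$ and $e_j$. Hence
\begin{equation}
  (\hat\theta-\theta)^2\le\max\bigl\{(\tilde\theta-\theta)^2,(e_j-\theta)^2\bigr\}
  \qquad\text{for all }j.
  \label{eq:clip}
\end{equation}
On the event $|W|\le q_\delta$, this gives~\eqref{eq:upperprob}.

To prove~\eqref{eq:upper}, fix $j$ and condition on $\mathbf h$. Then $A$ is
fixed and $W$ is still standard normal. We have $e_j-\theta=a_jW+m$ with
$m=h_j-(1-a_j)\theta$. The conditional risk of $e_j$ is therefore
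$r=a_j^2+m^2$, and $\E r=R_j$. Put $\bar r=\min(r,1/4)$.

\textbf{1) The corrected pilot.} If $r\le1/4$, then $|a_j|\le1/2$ and
$\dist(\theta,A)\le|m|/|1-a_j|\le2\sqrt r$. Lemma~\ref{lem:Lambda}(a) gives
$1-\Lambda(\theta)\le\omega^2r/3$. If $r>1/4$, then
$1-\Lambda(\theta)\le1=4\bar r$. In both cases
$1-\Lambda(\theta)\le4\omega^2\bar r$. By Lemma~\ref{lem:scalar} and
$\mu\omega\le1/6$,
\[
  \E\bigl[(\tilde\theta-\theta)^2\mid\mathbf h\bigr]\le1-\varepsilon_K+\bar r/9 .
\]

\textbf{2) The smaller of the two errors.} Choose $\varsigma\in\{-1,1\}$ with
$\varsigma a_jm\ge0$. The event $\varsigma W\ge1$ has conditional probability
$1-\Phi(1)>1/7$. On it, $(e_j-\theta)^2\ge r$ and
$|\tilde\theta-\theta|\ge1-\gamma_K\ge1/2$. Hence
\[
  \E\bigl[\min\{(\tilde\theta-\theta)^2,(e_j-\theta)^2\}\mid\mathbf h\bigr]\ge\bar r/7 .
\]

\textbf{3) Combination.} The maximum of two numbers is their sum minus their
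minimum. So~\eqref{eq:clip} yields
\[
  \E\bigl[(\hat\theta-\theta)^2\mid\mathbf h\bigr]
  \le1-\varepsilon_K+\frac{\bar r}{9}+r-\frac{\bar r}{7}\le r+1-\varepsilon_K .
\]
Averaging over $\mathbf h$ and minimizing over $j$ proves~\eqref{eq:upper}.
\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Again we take $V_0=1$.

\subsection{A Lattice Prior}

\begin{lemma}[Fisher information of the lattice prior]
\label{lem:prior}
For $K\ge3$, let $\Omega=(2\log K+4\log\log K)^{1/2}$. Let $X$ take the value
$t_l=2\pi l/\Omega$ with probability $P_l=\frac2K\sin^2(\pi l/K)$, for
$l=1,\dots,K-1$. Then $J(X+W)\le(\Omega^2+C)/K^2$ for an absolute constant
$C$.
\end{lemma}

\begin{proof}
Since $J(X+W)\le1$, we may assume that $K$ is large. Put $\alpha=\Omega/K$,
$\ell=2\pi/\alpha$ and $\lambda=e^{-\alpha^2/2}$. Then
$P_l=(1-\cos\alpha t_l)/K$, and $X+W$ has density
$f(y)=\sum_{l=1}^{K-1}P_l\,\phi(y-t_l)$. Let $F$ be the same sum extended to
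all $l\in\mathbb Z$.

\textbf{1) The periodic sum.} Poisson summation gives
$\ell F=\sum_{m\in\mathbb Z}H_{m\Omega}$, where
\[
  H_\xi(y)=\int(1-\cos\alpha t)\,\phi(y-t)e^{\ii\xi t}\,dt
  =e^{\ii\xi y-\xi^2/2}\bigl[1-\lambda\cos\alpha(y+\ii\xi)\bigr].
\]
The main term is $H(y):=H_0(y)=1-\lambda\cos\alpha y$, and
$H\ge1-\lambda\ge\lambda\alpha^2/2$. For real $a,b$ we have
$|1-\cos(a+\ii b)|=\cosh b-\cos a$ and $\cosh b-1\le\frac12b^2\cosh b$.
Therefore
\[
  |1-\lambda\cos\alpha(y+\ii\xi)|\le H+\lambda(\cosh\alpha\xi-1)
  \le H\,(1+\xi^2\cosh\alpha\xi).
\]
We also have $|\sin(a+\ii b)|\le|\sin a|+|b|\cosh b$, and
$\lambda\alpha|\sin\alpha y|\le\frac\lambda2(\alpha^2+\sin^2\alpha y)\le H$.
Therefore
\[
  |\lambda\alpha\sin\alpha(y+\ii\xi)|\le H\,(1+2|\xi|\cosh\alpha\xi).
\]
For $|\xi|\ge1$, these two bounds give
$|H_\xi|+|H_\xi'|\le7H|\xi|^3e^{-\xi^2/2}\cosh\alpha\xi$. Sum over
$\xi=m\Omega$ with $m\ne0$. Since $\alpha\Omega\to0$ and
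$e^{-\Omega^2/2}=1/(K\log^2K)$, the sum is $H$ times
$O(\Omega^3e^{-\Omega^2/2})=O(1/(K\Omega))$. So, for an absolute constant
$C_1\ge1$,
\begin{equation}
  |\ell F-H|+|\ell F'-H'|\le\eta H,\qquad\eta=\frac{C_1}{K\Omega}.
  \label{eq:relative}
\end{equation}

\textbf{2) The interior.} Let $I=[\log K,\ \ell-\log K]$. The atoms that occur
in $F$ but not in $f$ are at distance at least $\log K$ from $I$. Thus,
uniformly on $I$, $|f-F|+|f'-F'|$ is smaller than any fixed power of $1/K$,
whereas $\eta H/\ell\ge K^{-5}$. Hence~\eqref{eq:relative} holds on $I$ with
$f$ in place of $F$ and $2\eta$ in place of $\eta$.

The mean of $H$ over $[0,\ell]$ is $1$. The mean of $H'^2/H$ is at most
$\alpha^2$, because $H'^2\le\alpha^2H\,(1+\lambda\cos\alpha y)$. By
Minkowski's inequality,
\[
  \int_I\frac{f'^2}{f}
  \le\frac{1}{(1-2\eta)\ell}\int_0^\ell\frac{(|H'|+2\eta H)^2}{H}
  \le\frac{(\alpha+2\eta)^2}{1-2\eta}=\frac{\Omega^2+O(1)}{K^2}.
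\]

\textbf{3) The edges.} By Cauchy--Schwarz,
$f'(y)^2/f(y)\le\sum_lP_l\,(y-t_l)^2\phi(y-t_l)$. We integrate this over
$\R\setminus I$. The atoms within $2\log K$ of $0$ or $\ell$ contribute at
most their total mass, which is $O((\Omega\log K)^3/K^3)$. The other atoms
contribute at most $\E[W^2\mathbf 1\{|W|\ge\log K\}]$. Both terms are
$o(K^{-2})$.
\end{proof}

\subsection{Embedding a Prior in the Bank}
\label{app:embed}

Let $t_1,\dots,t_{K-1}$ be any real numbers, and let $a_j$ be as
in~\eqref{eq:nodes}. There is a signal $\mathbf x_0$ that vanishes on the
latest $N_1$ samples and satisfies
\[
  \mathbf v_{l+1}^T\mathbf x_0=(1-a_{l+1})\,t_l,\qquad l=1,\dots,K-1 .
\]
Indeed, take as unknowns the oldest samples of the windows $N_2,\dots,N_K$,
and set all other samples to zero. By regularity, the system is triangular
with nonzero diagonal. The signal $\mathbf x_0$ lies in $\mathcal X$ and has
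target $0$, so $\mathbf u^T\mathbf x_0=0$.

Consider the signals $\mathbf x(t)=\mathbf x_0+t\,\mathsf Q\mathbf u$, which
lie in $\mathcal X$. They have three properties.
\begin{itemize}
\item The target is $\theta=\mathbf u^T\mathbf x(t)=t$, and $z=t+W$ with
  $W=\mathbf u^T\mathbf w$.
\item The vector
  $\mathbf y-z\,\mathsf Q\mathbf u=\mathbf x_0+\mathbf w-W\mathsf Q\mathbf u$
  does not involve $t$ and is independent of $W$. So, under any prior on $t$,
  the posterior given $\mathbf y$ equals the posterior given $z$.
\item At $t=t_l$, filter $l+1$ is unbiased. There
  $R^*\le R_{l+1}=V_{l+1}\le B/(l+1)^2$.
\end{itemize}

\subsection{The Two Lower Bounds}

\textbf{1) In expectation.} Draw $t$ from the prior of Lemma~\ref{lem:prior}.
By~\eqref{eq:brown}, every estimator has average MSE at least
$1-(\Omega^2+C)/K^2$. Since $P_l\le2\pi^2l^2/K^3$, the average of $R^*$ is at
most $\sum_lP_lB/(l+1)^2\le2\pi^2B/K^2$. Subtracting
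proves~\eqref{eq:lower}.

\textbf{2) In probability.} Let $m=K-1$ and $\Delta=m^{-1/2}$. Draw $t$
uniformly from the points $t_l=l\Delta$, $l=1,\dots,m$, and fix
$q'\in(q,q_\delta)$. The probabilities below include this draw. By
Chebyshev's inequality,
\[
  \Pr\Bigl(\min_j|e_j-\theta|>q'-q\Bigr)
  \le\frac1m\sum_{l=1}^m\frac{V_{l+1}}{(q'-q)^2}\le\frac{B}{m(q'-q)^2}\to0 .
\]
Since $\phi$ is symmetric, unimodal and at most $1$, every interval $I$ of
length $2q'$ and every $z$ satisfy
$\Delta\sum_{t_l\in I}\phi(z-t_l)\le2\Phi(q')-1+\Delta$. The posterior depends
only on $z$, so integrating this bound over $z\in[0,m\Delta]$ gives
\[
  \Pr\bigl(|\check\theta-\theta|\le q'\bigr)
  \le2\Phi(q')-1+\Delta+\Pr\bigl(z\notin[0,m\Delta]\bigr).
\]
As $\Delta\to0$ and $m\Delta\to\infty$, the right side tends to
$2\Phi(q')-1<1-\delta$. For large $K$, the event in~\eqref{eq:lowerprob}
therefore has average probability above $\delta$. Hence its probability
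exceeds $\delta$ at one of the signals $\mathbf x(t_l)$. \qed

\section{Proofs for LS Banks and \surde{}}

\subsection{Proof of Lemma~\ref{lem:ls}}
\label{app:ls}

Let $\mathsf A$ be the $N\times(p+1)$ matrix of powers of centered time, and
let $\mathbf v$ be the LS filter of length $N\ge p+1$. Then
$\|\mathbf v\|^2=[(\mathsf A^T\mathsf A)^{-1}]_{n+1,n+1}$. Divide the column
of degree $r$ by $N^{r+1/2}$. The resulting Gram matrix is invertible for
each $N$, and it converges to the invertible Gram matrix of the monomials on
$[-1/2,1/2]$. Hence $\|\mathbf v\|^2\le cN^{-2n-1}$ with $c=c(n,p)$. The
noise covariance on the window has trace $N\sigma^2$, so
\[
  V_j\le c\sigma^2N_j^{-2n}\le c\sigma^2/j^2,\qquad
  \Vs\le\sum_{j=1}^KV_j\le2c\sigma^2 .
\]

Now let $p=n$. On its window, $\mathbf v_j=\mathbf q_j/\|\mathbf q_j\|^2$,
where $\mathbf q_j$ samples the monic orthogonal polynomial of degree $n$ for
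that window. The zeros of this polynomial lie strictly between the endpoints
of the window. So the oldest weight is nonzero, and the bank is regular.

For $i\le j$, filter $i$ returns the leading coefficient of any polynomial of
degree $n$. Thus
$\mathbf v_i^T\mathbf v_j=\|\mathbf q_j\|^{-2}=\|\mathbf v_j\|^2$. In white
noise this says $\E[\zeta_i\zeta_j]=V_j$, so $\zeta_K,\dots,\zeta_1$ is a
Gaussian martingale. Doob's $L^2$ inequality gives $\Vs\le4V_1$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

Write $z_0=\mathbf s^T\mathbf y/N_0=\theta+\zeta_0$ and
$M=\max_{1\le j\le K}|\zeta_j|$. Then $\E\zeta_0^2\le\Vb$, and completing the
square gives
\begin{equation}
  \mathfrak c_j/N_0=(e_j-z_0)^2+2\,\E[\zeta_j\zeta_0]-z_0^2,\qquad
  |\E[\zeta_j\zeta_0]|\le\Vb .
  \label{eq:square}
\end{equation}
So $\mathfrak c_{\hat\jmath}\le\mathfrak c_j$ implies
$|e_{\hat\jmath}-z_0|\le|e_j-z_0|+2\sqrt{\Vb}$. For an index $j$ with
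$R_j=R^*$, this yields
\[
  |e_{\hat\jmath}-\theta|\le|e_j-\theta|+2|\zeta_0|+2\sqrt{\Vb}.
\]
Taking $L^2$ norms proves the first claim. Next,
$\sqrt{R_{\hat\jmath}}\le|e_{\hat\jmath}-\theta|+M+\sqrt{\Vb}$ and
$|e_j-\theta|\le\sqrt{R^*}+M$. Hence
\[
  \sqrt{R_{\hat\jmath}}\le\sqrt{R^*}+2M+2|\zeta_0|+3\sqrt{\Vb}.
\]
Taking $L^2$ norms proves the second claim.

For the third, we use Gaussian concentration \cite[Thm.~5.6]{blm}: a
$b$-Lipschitz function of a standard Gaussian vector exceeds its mean by more
than $b\sqrt{2\log(1/\delta)}$ with probability at most $\delta$. The variable
$2M+2|\zeta_0|$ is a $4\sqrt{\Vb}$-Lipschitz function of
$\mathsf Q^{-1/2}\mathbf w$, and its mean is at most
$2\sqrt{\Vs}+2\sqrt{\Vb}$. \qed

\subsection{Proof of Proposition~\ref{prop:soft}}
\label{app:soft}

Here $\Vb=2$ and $V_1=1/5$. Let $d=(T\log K/27)^{1/2}$, so that $d^2$ is a
positive constant times $\sqrt{\log K}$. The triangular construction of
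Appendix~\ref{app:embed} gives a signal that vanishes on the latest four
samples and has $b_j=d$ for all $j\ge2$. For this signal $\theta=b_1=0$ and
$R^*\le1/5$.

By Lemma~\ref{lem:ls}, $\E M^2\le4/5$, so the event $M+|\zeta_0|\le d/2$ has
probability tending to one. On this event, \eqref{eq:square} gives, for all
$j\ge2$,
\[
  \mathfrak c_j-\mathfrak c_1\le3\bigl[(3d/2)^2+4\Vb\bigr]=\tfrac14T\log K+24 .
\]
The weight of the first filter is then at most
$K^{1/4}e^{24/T}=K^{1/4+o(1)}$ times each of the other $K-1$ weights. For
large $K$ it is therefore at most $1/4$, and the output is at least
$3d/4-M\ge d/4$. So the MSE is at least $(1-o(1))\,d^2/16$. \qed

\end{document}
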